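# Bayes-Optimal Portfolios from Crude Variational Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian portfolios matter most when data are too scarce to identify the model, yet the usual guarantees for variational Bayes (VB) require the posterior to contract. We ask how accurate a variational approximation must be to match the exact Bayesian decision without contraction. The answer is that an error of $o(n)$ nats suffices for $n$ observations, provided the saddle-point problem is solved for a long fictitious holding period. If the Kullback–Leibler error is $G$, the regret against the Bayesian decision, averaged over sample sizes $n\le N$, is $O(\sqrt{(G/N)\log(eN/G)})$. The bound holds for every prior and every variational family, and does not depend on the number of assets or parameters. No method that accesses the prior only through such approximations can beat $\sqrt{G/N}$. The long holding period is essential: ordinary mean-field VB and its one-period saddle-point version can both have constant regret when $G=O(\log N)$.

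## 1 Introduction

A Bayesian investor maximizes expected utility under the posterior predictive distribution, which is usually intractable. For exponential utility, Nguyen, Ridgway and Vernade (2024) turned this problem into a saddle point and relaxed the inner maximization by mean-field VB. Their consistency result concerns a fixed number of assets and $n\to\infty$, where the decision approaches the Markowitz portfolio. In that limit there is no parameter uncertainty left. Their motivating question therefore remains: *is the variational decision as good as the Bayesian decision when data are scarce?*

General VB theory does not settle this. Contraction results (Alquier and Ridgway, 2020; Yang et al., 2020; Zhang and Gao, 2020) and their decision-theoretic counterparts (Jaiswal et al., 2023) compare with the true parameter, so they are informative only when it can be learned. Without contraction, one can often still show that the mean-field error is $o(n)$ (Chatterjee and Dembo, 2016; Eldan, 2020; Mukherjee and Sen, 2022). This is very weak information. An approximation with error $G$ may be supported on a set of posterior probability $e^{-G}$. Existing Bayes-optimality results in this regime therefore assume a well-separated variational optimizer (Mukherjee et al., 2023).

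We show that this weak information is enough for decisions. The investor should solve the saddle-point problem as if she had to hold her portfolio for $T$ periods, with $G\ll T\ll n$. This divides the variational error by $T$. It also makes her pessimistic about the parameter, and our main task is to prove that this pessimism is cheap in every model.

**Contributions.** We bound the cumulative cost of a horizon $T$ over $N$ sample sizes by $O(T\log(eN/T))$, uniformly over priors and dimensions, and deduce the regret bound for VB (**Section 3**). We apply it to high-dimensional Gaussian markets (**Section 4**). We prove that the rate is optimal up to a factor $\sqrt{\log(eN/G)}$, so that $G=o(N)$ is the exact threshold, and that short horizons already fail at $G=O(\log N)$ (**Section 5**). Finally, we treat misspecified priors and arbitrary bounded losses (**Section 6**). Appendix A compares these results with earlier work.

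**Notations.** We write $\mathrm{KL}(q,\pi)$ for the Kullback–Leibler divergence and $Pf=\int f\,dP$. The symbol $\mathbb E$ integrates over both the prior and the data, and $\mathbb E_\theta$ over the data given $\theta$. All minimizers are chosen measurably.

## 2 Problem Setting

A parameter $\theta$ is drawn from a prior $\pi_0$ on a Polish space $\Theta$. Given $\theta$, the returns $Y_1,Y_2,\ldots\in\mathbb R^d$ are i.i.d. with law $P_\theta$. Let $H_n=(Y_1,\ldots,Y_n)$, and let $\pi_n$ be the posterior of $\theta$. Portfolios belong to a compact convex set $\mathcal D\subset\mathbb R^d$. For risk aversion $\lambda>0$, put
$$
\ell_\delta(y)=e^{-\lambda\delta^\top y},\qquad L(\delta,\theta)=P_\theta\ell_\delta,\qquad K(\delta,\theta)=\log L(\delta,\theta).
$$
The *Bayesian decision* $\delta_n^*$ minimizes $\mathbb E_{\pi_n}L(\delta,\theta)$ over $\mathcal D$. Its risk $V_n=\mathbb E L(\delta_n^*,\theta)$ is nonincreasing in $n$. The *regret* of a decision $\hat\delta_n=\hat\delta_n(H_n)$ is
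$$
r_n=\mathbb E L(\hat\delta_n,\theta)-V_n\ge0 .
$$
This is $\lambda$ times the expected utility lost relative to exact Bayesian inference on the same data.

**Assumption 1.** For some $b>0$, one of the following holds for all $\delta\in\mathcal D$ and $\theta\in\Theta$:

1. $|\lambda\delta^\top Y|\le b$, $P_\theta$-almost surely;
2. $P_\theta=\mathcal N(\mu_\theta,\Sigma_\theta)$, with $|\lambda\delta^\top\mu_\theta|\le b$ and $\lambda^2\delta^\top\Sigma_\theta\delta\le b^2$.

The assumption limits only the one-period exposure of admissible portfolios. Some such limit is needed. Under an untruncated Wishart prior on the precision, $\delta^\top\Sigma\delta$ has a polynomial posterior tail, and every nonzero portfolio has infinite expected loss (compare Geweke, 2001).

## 3 Bayes Optimality Through a Long-Horizon Saddle Point

### 3.1 Main Observation

For $T\ge1$, define the horizon-$T$ risk and the tilted posterior by
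$$
\mathcal R_{n,T}(\delta)=\frac1T\log\mathbb E_{\pi_n}e^{TK(\delta,\theta)},\qquad
\tilde\pi_n^{\delta,T}(d\theta)\propto e^{TK(\delta,\theta)}\pi_n(d\theta).
$$
For integer $T$, the quantity $e^{T\mathcal R_{n,T}(\delta)}$ is the predictive exponential loss of holding $\delta$ for $T$ periods. The Bayesian decision minimizes $\mathcal R_{n,1}$. Our main result says that approximate minimizers of $\mathcal R_{n,T}$ are nearly as good for the *one-period* problem.

**Theorem 1.** *Under Assumption 1, there is a constant $C$, depending only on $b$, with the following property. Let $T\ge1$ and suppose that*
$$
\mathbb E\Big[\mathcal R_{n,T}(\hat\delta_n)-\min_{\mathcal D}\mathcal R_{n,T}\Big]\le \frac GT. \tag{1}
$$
*(a) For every integer $1\le h\le n$,*
$$
\mathbb E L(\hat\delta_n,\theta)\le V_{n-h}+C\Big(\frac GT+\frac Th\Big).
$$
*(b) If $T\le N$ and (1) holds for all $1\le n\le N$, then*
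$$
\frac1N\sum_{n=1}^N r_n\le C\Big(\frac GT+\frac TN\log\frac{eN}T\Big).
$$

The proof uses the fact that a slightly outdated Bayesian portfolio has an out-of-sample record. The posterior must respect this record up to exponentially small probability, even if it knows little else about $\theta$. We evaluate the record on several time scales at once. This splitting of the data occurs only in the analysis.

Two elementary lemmas are needed; both are proved in Appendix B.1.

**Lemma 2 (Moments).** *There is $B=B(b)\ge1$ such that, for all $\theta,\delta,\delta'$,*

1. $B^{-1}\le P_\theta\ell_\delta\le B$ *and* $P_\theta\ell_\delta^2\le B$;
2. $P_\theta|f|^3\le B\,P_\theta f^2$ *for* $f=\ell_\delta$ *and for* $f=\ell_\delta-\ell_{\delta'}$;
3. $P_\theta(\ell_\delta-\ell_{\delta'})^2\le B\,P_\theta(\sqrt{\ell_\delta}-\sqrt{\ell_{\delta'}})^2$.

**Lemma 3.** *If $\mathbb E|X|^3\le\frac12\mathbb EX^2<\infty$, then $\mathbb E\exp(\mathbb EX-X-2X^2)\le1$.*

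**Proof of Theorem 1.**

*Step 1: Bayesian portfolios move only when their risk improves.* We have
$$
(\sqrt{\ell_\delta}-\sqrt{\ell_{\delta'}})^2=\ell_\delta+\ell_{\delta'}-2\ell_{(\delta+\delta')/2}.
$$
For $s\le t$, the portfolio $(\delta_s^*+\delta_t^*)/2$ is admissible and is a function of $H_t$. Its risk is therefore at least $V_t$. Lemma 2 gives
$$
\mathbb E P_\theta(\ell_{\delta_t^*}-\ell_{\delta_s^*})^2\le B(V_s-V_t). \tag{2}
$$

*Step 2: an observable upper bound on the loss.* Let $\eta=BT$, and take an integer $k$ with $2B^2T\le k\le n/2$. Put $m_j=2^jk$, and let $J$ be the largest index with $2m_J\le n$. Then $m_J>n/4$. For $0\le j\le J$, define
$$
\delta_{(j)}=\delta^*_{n-2m_j},\qquad I_j=\{n-2m_j+1,\ldots,n-m_j\}.
$$
Set $f_j=\ell_{\delta_{(j)}}-\ell_{\delta_{(j+1)}}$ for $j<J$, and $f_J=\ell_{\delta_{(J)}}$. Then $\sum_jf_j=\ell_{\delta_{(0)}}$. The blocks $I_j$ are disjoint, $|I_j|=m_j$, and $f_j$ depends only on observations preceding $I_j$.

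For $t\in I_j$, put $X_t=\eta f_j(Y_t)/m_j$, and define the statistic
$$
U=\frac1\eta\sum_{j=0}^J\sum_{t\in I_j}(X_t+2X_t^2).
$$
Since $\eta B/m_j\le1/2$, Lemma 3 applies to $X_t$ conditionally on $(\theta,H_{t-1})$. The conditional means of the $X_t$ sum to $\eta L(\delta_{(0)},\theta)$. Conditioning successively, we obtain
$$
\mathbb E_\theta\exp\big(\eta[L(\delta_{(0)},\theta)-U]\big)\le1\qquad\text{for every }\theta. \tag{3}
$$
Also, by (2) and Lemma 2,
$$
\begin{aligned}
\mathbb EU&=V_{n-2k}+2\eta\sum_{j=0}^J\frac{\mathbb EP_\theta f_j^2}{m_j}\\
&\le V_{n-2k}+2B^2T\Bigg[\sum_{j<J}\frac{V_{n-4m_j}-V_{n-2m_j}}{m_j}+\frac4n\Bigg].
\end{aligned} \tag{4}
$$

*Step 3: transfer to the posterior.* Let $Z=\mathbb E_{\pi_n}\exp(\eta[L(\delta_{(0)},\theta)-U])$. By (3), $\mathbb EZ\le1$, and hence $\mathbb E\log Z\le0$.

The map $x\mapsto\exp(\eta x^{1/T})$ is convex on $[B^{-T},\infty)$, because $\eta x^{1/T}\ge T$ there. Apply Jensen's inequality to $L(\delta_{(0)},\theta)^T$ under $\pi_n$. As $U$ is a function of $H_n$, this yields
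$$
\exp\big(\min_{\mathcal D}\mathcal R_{n,T}\big)\le\big(\mathbb E_{\pi_n}L(\delta_{(0)},\theta)^T\big)^{1/T}\le U+\frac{\log Z}\eta. \tag{5}
$$
Next, $\mathbb E_{\pi_n}L(\hat\delta_n,\theta)\le\exp\mathcal R_{n,T}(\hat\delta_n)$, and the exponential is $B$-Lipschitz on $(-\infty,\log B]$. Together with (1) and (5), this gives
$$
\mathbb EL(\hat\delta_n,\theta)\le\mathbb EU+BG/T. \tag{6}
$$

*Step 4: part (a).* The bracket in (4) is at most $B/k+2/k\le3B/k$. If $h\ge6B^2T$, take $k=\lfloor h/2\rfloor\ge h/3$. Then (4) and (6) bound the risk by
$$
V_{n-h}+BG/T+18B^3T/h .
$$
If $h<6B^2T$, this bound exceeds $B$ and holds trivially.

*Step 5: part (b).* Take $k=\lceil2B^2T\rceil$. The indices $n<2k$ contribute at most $2kB$ to $\sum_nr_n$, so we may assume $N\ge2k$. For the other indices, use (4) and (6). Since $V$ is nonincreasing with values in $[0,B]$, telescoping gives
$$
\sum_{n=2k}^N(V_{n-2k}-V_n)\le2kB,\qquad
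\sum_{n=4m_j}^N\frac{V_{n-4m_j}-V_{n-2m_j}}{m_j}\le2B .
$$
At most $\log_2(N/k)$ indices $j$ satisfy $4m_j\le N$, and $\sum_{n=2k}^N1/n\le\log(N/k)$. Thus
$$
\sum_{n=1}^Nr_n\le\frac{BGN}T+4kB+2B^2T\Big(2B\log_2\frac Nk+4\log\frac Nk\Big).
$$
Since $T\le k\le3B^2T$, part (b) follows. ∎

### 3.2 Variational Bayes Approximation

For every law $q$ on $\Theta$, the change-of-measure identity of Donsker and Varadhan reads
$$
\mathbb E_qK(\delta,\theta)-\frac1T\mathrm{KL}(q,\pi_n)=\mathcal R_{n,T}(\delta)-\frac1T\mathrm{KL}(q,\tilde\pi_n^{\delta,T}). \tag{7}
$$
Given a variational family $\mathcal F$, we therefore consider
$$
\hat\delta_n\in\arg\min_{\delta\in\mathcal D}\ \sup_{q\in\mathcal F}\Big\{\mathbb E_qK(\delta,\theta)-\frac1T\mathrm{KL}(q,\pi_n)\Big\}. \tag{8}
$$
We say that $\mathcal F$ has *gap* at most $G$ if
$$
\mathbb E\sup_\delta\inf_{q\in\mathcal F}\mathrm{KL}(q,\tilde\pi_n^{\delta,T})\le G
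$$
at the sample sizes and horizons under consideration.

The inner problem need not be solved exactly. A *routine* is any procedure that returns a law $q^{\delta,T}$ given $(H_n,\delta,T)$. Its gap is $\mathbb E\sup_\delta\mathrm{KL}(q^{\delta,T},\tilde\pi_n^{\delta,T})$. Nguyen et al. (2024) approximate the joint law of the parameter and the future return. Keeping the $\theta$-marginal of such an approximation gives a routine whose gap is no larger than the joint error, by data processing.

> **Algorithm 1: Long-horizon variational portfolio.**
>
> **Input:** data $H_n$, horizon $T$, a routine, $\delta^{(1)}\in\mathcal D$, step size $\gamma$, number of steps $M$.
>
> For $i=1,\ldots,M$, obtain $q_i=q^{\delta^{(i)},T}$ and set
> $$\delta^{(i+1)}=\mathrm{Proj}_{\mathcal D}\big(\delta^{(i)}-\gamma\,\mathbb E_{q_i}\nabla_\delta K(\delta^{(i)},\theta)\big).$$
> **Return** $\hat\delta_n=M^{-1}\sum_{i\le M}\delta^{(i)}$.

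**Proposition 4.** *If $\mathcal F$ has gap at most $G$, every solution of (8) satisfies (1).*

*Suppose instead that a routine has gap at most $G$, that $\|\nabla_\delta K\|\le\Gamma$, and that $\mathcal D$ has diameter $\Delta$. With $\gamma=\Delta/(\Gamma\sqrt M)$, Algorithm 1 satisfies (1) with $G+T\Delta\Gamma/\sqrt M$ in place of $G$.*

**Proof.** By (7), the objective in (8) equals $\mathcal R_{n,T}(\delta)-T^{-1}\inf_{\mathcal F}\mathrm{KL}(q,\tilde\pi_n^{\delta,T})$. The first claim follows.

For the second, let $\phi_i(\delta)$ be the left side of (7) at $q=q_i$. The functions $\phi_i$ and $\mathcal R_{n,T}$ are convex, and $\phi_i\le\mathcal R_{n,T}$. The regret bound for online gradient descent (Zinkevich, 2003) gives, for every $\delta\in\mathcal D$,
$$
\frac1M\sum_i\phi_i(\delta^{(i)})\le\frac1M\sum_i\phi_i(\delta)+\frac{\Delta\Gamma}{\sqrt M}\le\mathcal R_{n,T}(\delta)+\frac{\Delta\Gamma}{\sqrt M}.
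$$
By (7) and convexity, the left side is at least $\mathcal R_{n,T}(\hat\delta_n)-T^{-1}\sup_\delta\mathrm{KL}(q^{\delta,T},\tilde\pi_n^{\delta,T})$. Minimize over $\delta$ and take expectations. ∎

**Corollary 5 (Bayes optimality of VB).** *Suppose that Assumption 1 holds and $1\le G\le N$. Let $T=\sqrt{GN/\log(eN/G)}$, and suppose the gap is at most $G$ for all $n\le N$. Then (8), as well as Algorithm 1 with $M\ge(T\Delta\Gamma/G)^2$, satisfies*
$$
\frac1N\sum_{n=1}^Nr_n\le3C\sqrt{\frac GN\log\frac{eN}G}.
$$

**Proof.** We have $1\le T\le N$ and $\log(eN/T)\le\log(eN/G)$. Apply Proposition 4 and Theorem 1(b). ∎

**A single sample size.** Suppose the gap is at most $G$, with $1\le G=o(n)$. Take $h=\lceil n^{2/3}G^{1/3}\rceil$ and $T=\sqrt{Gh}$ in Theorem 1(a). Then VB with $n$ observations matches, up to $o(1)$, exact Bayesian inference with $n-o(n)$ observations. Section 5.2 shows that either this shift or an average over $n$ is unavoidable.

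**Choosing the horizon.** For bounded returns, $G$ need not be known. Run all horizons $T=1,2,4,\ldots\le N$, and combine the portfolios by exponential weights on their realized losses. The loss is $e^{-b}$-exp-concave, so the extra cumulative loss over the best horizon is at most $e^b\log(1+\log_2N)$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

## 4 Application to Specific Statistical Models

Consider a hierarchical Gaussian market with $\theta=(z,\mu)$ and $P_\theta=\mathcal N(\mu,\Sigma_z)$. The unknown label $z$ ranges over a finite set $\mathcal Z$ and selects the covariance and the hyperparameters. Given $z$, the coordinates of $\mu$ are independent. Their priors may be discrete or multimodal. Let $\mathcal F$ be the fully factorized family on $(z,\mu_1,\ldots,\mu_d)$.

**Proposition 6.** *The following bounds hold for all $H_n$, $\delta$ and $T$.*

*(a) Factor models. Suppose $\Sigma_z=D_z+F_zF_z^\top$, with $D_z$ positive diagonal and $F_z\in\mathbb R^{d\times r}$. If $\mu^\top D_z^{-1}\mu\le s^2$ on $\Theta$, then*
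$$
\inf_{q\in\mathcal F}\mathrm{KL}(q,\tilde\pi_n^{\delta,T})\le\log|\mathcal Z|+\frac r2\log\Big(1+\frac{ns^2}r\Big).
$$

*(b) Weak correlations. Let $-A_z$ be the off-diagonal part of $\Sigma_z^{-1}$. If $\|\mu\|\le s$ on $\Theta$, then*
$$
\inf_{q\in\mathcal F}\mathrm{KL}(q,\tilde\pi_n^{\delta,T})\le\log|\mathcal Z|+s\sqrt n\,\max_z(d\operatorname{tr}A_z^2)^{1/4}.
$$

The proof, in Appendix B.2, follows the Gaussian decomposition method of Eldan (2020).

**Factor models.** Impose the Markowitz constraint $\delta^\top\Sigma_z\delta\le\sigma^2$ for all $z$. Assumption 1 then holds with $b=\lambda\sigma\max(1,s)$. For $|\mathcal Z|=1$, $1\le r\le N$ and $T=\sqrt{rN}$, Theorem 1 gives
$$
\frac1N\sum_{n\le N}r_n=O\Big(\sqrt{\frac rN}\,\log\frac{eN(1+s^2)}r\Big),
$$
whatever the number of assets. The posterior need not contract here. If $D=I$, $\mu_i=\pm s/\sqrt d$ and $d\ge N$, each sign is observed at signal-to-noise ratio at most $s^2$. For fixed $s$ and $b$, the average regret still vanishes with $r=o(N)$ factors and $e^{o(N)}$ candidate models.

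**Weak correlations.** Let $d=O(N)$ and $\log|\mathcal Z|=o(N)$, with $s$ and $b$ fixed. The gap is $o(N)$ as soon as $\max_z\operatorname{tr}A_z^2=o(d)$, which is the mean-field condition of Mukherjee and Sen (2022). Corollary 5 then gives vanishing average regret without any uniqueness or separation assumption on the optimizer.

## 5 Lower Bounds

In this section $\lambda=1$, and Assumption 1 holds with $b=1$. The proofs are in Appendix C.

### 5.1 Short Horizons Fail

Ordinary VB *fits and then decides*: it minimizes $\mathrm{KL}(q,\pi_n)$ over $\mathcal F$, and then minimizes $\mathbb E_qL(\delta,\theta)$.

**Theorem 7.** *For all integers $a\ge N\ge8$, there is a market whose mean-field family has gap at most $G=3\log a$, for all $n\le N$ and all $T\ge0$, and in which the following hold for every $1\le n\le N$:*

1. *ordinary VB has $r_n\ge1/14$;*
2. *every solution of (8) has $r_n\ge\frac1{14}\min\{1,G/(6T)\}$.*

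*In this market, the variational decision of Nguyen et al. (2024) is (8) with $T=1$, and it has $r_n\ge1/14$.*

The term $G/T$ in Theorem 1 is thus of the correct order. With $a=N$, both existing methods have constant regret at every sample size, although all optimizations are exact. The same family with $T=\sqrt N$ has average regret $O(\log N/\sqrt N)$.

### 5.2 No Method Tolerates a Linear Gap

A *black-box rule* knows $H_n$ and the likelihood. It may query a routine for the current posterior at any number of pairs $(\delta,T)\in\mathcal D\times[0,\infty)$. Each query returns the approximation and its evidence lower bound. The rule has no other access to the prior. Algorithm 1 is such a rule.

**Theorem 8.** *Let $N\ge20$ and $3\le G\le N$. There is a market and a finite collection of priors, each with a routine of gap at most $G$ for all $n\le N$ and $T\ge0$, such that every black-box rule satisfies*
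$$
\frac1N\sum_{n=1}^Nr_n\ge\frac1{300}\sqrt{\frac GN}
$$
*under one of these priors.*

Together with Corollary 5, this shows that **a gap $G$ can be converted into uniformly vanishing average regret if and only if $G=o(N)$.** A variant of the construction forces $r_n\ge1/6$ at any one prescribed $n$, with gap at most $3$.

## 6 Further Guarantees

### 6.1 Misspecified Priors

An error in the prior costs no more than an error in the inference.

**Proposition 9.** *Suppose that the investor uses $\pi_0$, while $\theta$ is drawn from $\pi'$, with $\kappa=\mathrm{KL}(\pi',\pi_0)<\infty$. Take all expectations, including the one in (1), under $\pi'$, and let $V_n$ be the Bayes risk for $\pi'$. Then the conclusions of Theorem 1 hold with $G+2\kappa+1$ in place of $G$.*

**Proof.** Write $\mathbb E'$ and $\mathbb E$ for expectations under $\pi'$ and $\pi_0$. The two laws of $(\theta,H_n)$ are at divergence $\kappa$, so $\mathbb E'X\le\kappa+\log\mathbb Ee^X$.

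Build $\delta_{(0)}$ and $U$ from the Bayesian decisions for $\pi'$. Then (4) holds under $\mathbb E'$. Since (3) holds for every $\theta$, we still have $\mathbb EZ\le1$, and so $\mathbb E'\log Z\le\kappa$ in (5).

Next let $X=(K(\hat\delta_n,\theta)-\mathcal R_{n,T}(\hat\delta_n))_+$. We have $\mathbb Ee^{TX}\le2$, so $\mathbb E'X\le(\kappa+1)/T$. Finally, $L(\hat\delta_n,\theta)\le\exp\mathcal R_{n,T}(\hat\delta_n)+BX$. Thus (6) holds under $\mathbb E'$ with the additional term $B(2\kappa+1)/T$. Steps 4 and 5 are unchanged. ∎

### 6.2 Arbitrary Bounded Losses

The sufficiency of an $o(n)$ gap requires neither exponential utility nor convexity.

**Proposition 10.** *Let the observation and decision spaces be arbitrary, and let $\ell_\delta$ be any measurable loss with values in $[0,1]$. Let $V_n$ be the infimum of the risk over decisions based on $H_n$. Suppose that (1) holds for $\mathcal R_{n,T}(\delta)=T^{-1}\log\mathbb E_{\pi_n}e^{TL(\delta,\theta)}$. Then, for $1\le h\le n$,*
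$$
\mathbb EL(\hat\delta_n,\theta)\le V_{n-h}+\frac GT+\frac T{8h}.
$$

**Proof.** Take any decision $\delta=\delta(H_{n-h})$. Let $U$ be its average loss on the last $h$ observations, plus $T/(8h)$. Hoeffding's lemma gives $\mathbb E_\theta e^{T(L(\delta,\theta)-U)}\le1$ for all $\theta$. Integrating over the prior and using Jensen's inequality,
$$
\mathbb E\mathcal R_{n,T}(\delta)\le\mathbb EU=\mathbb EL(\delta,\theta)+\frac T{8h}.
$$
Now use $\mathbb E_{\pi_n}L(\hat\delta_n,\theta)\le\mathcal R_{n,T}(\hat\delta_n)$ and (1), and take the infimum over $\delta$. ∎

The first claim of Proposition 4 holds with $L$ in place of $K$. Hence, for $1\le G\le N$, the choices $h=\lceil N^{2/3}G^{1/3}\rceil$ and $T=\sqrt{8Gh}$ give the variational saddle point average regret $O((G/N)^{1/3})$. This covers, for example, classification with any Bayesian model of i.i.d. data.

## 7 Conclusion

A variational approximation can miss almost all of the posterior mass and still deliver nearly the Bayesian investor's utility. It suffices that its error be sublinear in the sample size and that the saddle point use a horizon between these two scales.

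**Scope.** The results concern conditionally i.i.d. returns, so they do not cover autoregressive or Gaussian-process dynamics. They reduce decision-making to finding an approximation with a small gap, which may itself be computationally hard. The lower-bound markets have at least exponentially many assets.

**The remaining logarithm.** The threshold $G=o(N)$ is exact, but the upper and lower rates differ by a factor $\sqrt{\log(eN/G)}$. We do not know whether it is necessary.

## A Difference Between this Work and Earlier Guarantees

**The objective is not new.** Loss-calibrated inference is due to Lacoste-Julien et al. (2011). Problem (8) is the long-horizon form of the saddle point of Nguyen et al. (2024), with future returns integrated out. It belongs to the risk-sensitive VB framework of Jaiswal et al. (2023), and its exact version is a standard robust criterion (Hansen and Sargent, 2001; Watson and Holmes, 2016).

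**The benchmark is different.** Jaiswal et al. bound the distance to the decision that knows the true parameter, under testing and prior-mass conditions. Plummer (2026) studies regret against the Bayesian decision through information projections, with explicit local results in regular finite-dimensional problems. Mukherjee et al. (2023) prove Bayes-optimal estimation in regression under a well-separated optimizer. Their Remark 9 asks for methods that work without that condition. Our results provide one for losses that can be evaluated on observations. To our knowledge, they are the first to give Bayes optimality for every prior from a sublinear gap alone.

**Ingredients.** Lemma 3 is a variant, for unbounded variables, of the inequality with observed squares in Mhammedi et al. (2019). Telescoping a loss along earlier predictors is the idea behind Recursive PAC-Bayes (Wu et al., 2024). Averaging over sample sizes to exploit a bounded monotone quantity is familiar from pinning arguments (Montanari, 2008). Here these tools are used to control the posterior tails of a Bayesian decision's loss by the increments of the Bayes risk.

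## B Proofs of Sections 3 and 4

### B.1 Auxiliary Lemmas

**Proof of Lemma 2.** In the bounded case, $\ell_\delta\in[e^{-b},e^b]$, and $B=4e^{2b}$ works.

In the Gaussian case, write $\ell_\delta=e^X$ and $\ell_{\delta'}=e^{X'}$. Put $W=X-X'$, $f=\ell_\delta-\ell_{\delta'}$ and $Z=e^{|X|+|X'|}$. Norms are in $L^p(P_\theta)$, and constants depend only on $b$. Every fixed moment of $Z$ is bounded, and $P_\theta\ell_\delta\ge e^{-b}$. This gives item 1, and item 2 for $\ell_\delta$.

The mean value theorem gives
$$
|f|\le Z|W|,\qquad |W|\le Z|f|,\qquad |W|\le2Z\,|\sqrt{\ell_\delta}-\sqrt{\ell_{\delta'}}|.
$$
A Gaussian variable with any mean satisfies $\|W\|_6\le c\|W\|_1$ for a universal $c$. Two applications of Hölder's inequality yield
$$
\|f\|_3\le c\|Z\|_6\|W\|_1\le c\|Z\|_6\|Z\|_2\min\big\{\|f\|_2,\ 2\|\sqrt{\ell_\delta}-\sqrt{\ell_{\delta'}}\|_2\big\}.
$$
Item 3 follows from $\|f\|_2\le\|f\|_3$. Item 2 follows from $\|f\|_3^3\le\|Z\|_3\|f\|_3^2$. ∎

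**Proof of Lemma 3.** Let $g(x)=e^{-x-2x^2}=e^{1/8}\varphi(2x+\frac12)$, where $\varphi(u)=e^{-u^2/2}$. Since $\varphi$ is the characteristic function of a standard normal $\xi$, we have $|\varphi'''|\le\mathbb E|\xi|^3<1.6$. Hence $|g'''|\le18$, and Taylor's formula gives
$$
g(x)\le1-x-\tfrac32x^2+3|x|^3.
$$
Therefore $\mathbb Eg(X)\le1-\mathbb EX\le e^{-\mathbb EX}$. ∎

### B.2 Proof of Proposition 6

Put the $z$-factor at a label whose tilted posterior probability is at least $1/|\mathcal Z|$. This costs at most $\log|\mathcal Z|$. It remains to approximate the tilted law $\nu$ of $\mu$ given $z$. Since $K$ is affine in $\mu$, this law is proportional to $e^{-n\mu^\top\Sigma^{-1}\mu/2}$ times a product measure.

We use two standard facts. Suppose $X$ has covariance $S$, and $W=X+\xi$ with $\xi$ an independent standard Gaussian vector. The Gaussian maximum-entropy bound and the error of the best linear estimator give
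$$
I(X;W)\le\tfrac12\log\det(I+S),\qquad
\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid W)\le\operatorname{tr}S(I+S)^{-1}\le\log\det(I+S).
$$
Below, $\mu\sim\nu$, $X$ is a linear function of $\mu$, and $\nu_W$ is the law of $\mu$ given $W$. Thus $\mathbb E\,\mathrm{KL}(\nu_W,\nu)=I(X;W)$.

**(a)** By Woodbury's identity, $\Sigma^{-1}=D^{-1}-Q^\top Q$ for some $Q\in\mathbb R^{r\times d}$. Take $X=\sqrt nQ\mu$, so that $\operatorname{tr}S\le ns^2$. Conditioning on $W$ cancels the factor $e^{n\|Q\mu\|^2/2}$ in $\nu$. Each $\nu_W$ is therefore a product measure, and
$$
\mathbb E\,\mathrm{KL}(\nu_W,\nu)\le\frac r2\log(1+ns^2/r).
$$

**(b)** Write $\nu\propto e^{u}\nu_0$, with $u(\mu)=n\mu^\top A\mu/2$ and $\nu_0$ a product law. Let $A_+$ be the positive part of $A$, and take $X=\sqrt nA_+^{1/2}\mu$. Let $q_W$ be the product of the marginals of $\nu_W$. Then $\mathrm{KL}(q_W,\nu_0)\le\mathrm{KL}(\nu_W,\nu_0)$, and so
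$$
\mathrm{KL}(q_W,\nu)-\mathrm{KL}(\nu_W,\nu)\le\nu_Wu-q_Wu
=\frac n2\operatorname{tr}\big(A\operatorname{Cov}(\mu\mid W)\big)\le\frac12\operatorname{tr}\operatorname{Cov}(X\mid W).
$$
The equality holds because $A$ has zero diagonal. Hence $\mathbb E\,\mathrm{KL}(q_W,\nu)\le\log\det(I+S)$.

Let $\alpha_i$ be the eigenvalues of $A_+$, and $v_i$ the variances of $\mu$ along a corresponding orthonormal eigenbasis. Then $\sum_iv_i\le s^2$. Hadamard's inequality and $\log(1+x)\le\sqrt x$ give
$$
\log\det(I+S)\le\sum_i\sqrt{n\alpha_iv_i}\le s\sqrt{n\operatorname{tr}A_+}\le s\sqrt n\,(d\operatorname{tr}A^2)^{1/4}.\qquad∎
$$

## C Proofs of Section 5

Both constructions use two kinds of assets. An *ordinary* asset returns $+1$ with probability $1/a$ and $-1$ otherwise, independently of everything else. A *star* always returns $+1$. An asset is *unbeaten* if it has never returned $-1$. Portfolio weights are nonnegative, so turning an ordinary asset into a star can only decrease $K$.

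### C.1 Proof of Theorem 7

**The market.** There are $N$ groups of assets, and group $m$ has $a^m$ members. Let $\mathcal D=\{\delta\ge0:\sum_i\delta_i\le1\}$. A state $\omega$ is of one of two types:

- an asset $i$, which is then the only star, with prior mass $1/(2Na^m)$ if $i$ is in group $m$;
- one of $Na$ null states, with no star and prior mass $1/(2Na)$ each.

The parameter is $\theta=(\omega,\omega)$, and the mean-field family factorizes its two coordinates. A product law supported on the diagonal is a point mass. The objective in (8) is therefore
$$
\max_\omega\big\{K(\delta,\omega)+T^{-1}\log\pi_n(\omega)\big\}.
$$
The family of Nguyen et al. has an additional, unrestricted factor for $Y_{n+1}$. Optimizing that factor gives this same expression with $T=1$.

The posterior is proportional to weights $w$. Each null state has weight $1/(2Na)$. An asset in group $m$ has weight $a^{n-m}/(2N)$ if it is unbeaten, and zero otherwise.

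**The gap.** Let $\omega^\circ$ be the true state, and put $\tau(\omega)=e^{TK(\delta,\omega)}$. The function $\tau$ is largest at the null states. Hence, for all $\delta$ and $T\ge0$,
$$
\inf_{q\in\mathcal F}\mathrm{KL}(q,\tilde\pi_n^{\delta,T})=\log\frac{\sum_\omega w(\omega)\tau(\omega)}{\max_\omega w(\omega)\tau(\omega)}\le\log\Big(1+2Na\sum_{\omega\ne\omega^\circ}w(\omega)\Big).
$$
For $\omega\neq\omega^\circ$, we have $\mathbb E[w(\omega)\mid\omega^\circ]=\pi_0(\omega)$. By Jensen's inequality, the gap is at most $\log(1+2Na)\le3\log a$.

**A lucky asset.** Let $E_n$ be the event that groups $1,\ldots,n$ contain exactly one unbeaten asset $i$, and that it lies in group $n$. Conditioning on a null state,
$$
\mathbb P(E_n)\ge\frac12(1-a^{-n})^{a^n-1}\Big(1-\sum_{m<n}a^{m-n}\Big)\ge\frac3{7e}>\frac17.
$$
On $E_n$, the state $i$ has at least $a$ times the weight of any other state.

Put $x=\min\{1,\log a/(2T)\}$, and subtract the constant $T^{-1}\log\pi_n(i)$ from the objective. At $\delta=xe_i$, its value is at most
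$$
\max\{-x,\ x-T^{-1}\log a\}=-x .
$$
Every minimizer thus satisfies $K(\hat\delta,i)\le-x$. Ordinary assets have negative mean, so Jensen's inequality gives $K(\hat\delta,i)\ge-\hat\delta_i$. It follows that $\hat\delta_i\ge x$. Ordinary VB selects the point mass at $i$, so the same conclusion holds for it with $x=1$.

**The regret.** The null states have total weight $1/2$. On $E_n$, every asset is therefore the star with posterior probability at most $1/N$. Its predictive mean is at most $-1+2/N+2/a\le-1/2$. Since $e^{-u}\ge1-u$, the posterior expected loss of $\hat\delta$ is at least $1+x/2$, whereas $\delta=0$ has loss $1$. Hence $r_n\ge x/14$. For $T=1$ we have $x=1$, because $\log8>2$. ∎

### C.2 Proof of Theorem 8

**The market.** Let $a=8$, $g=\lfloor G/3\rfloor$ and $J=\lceil2\sqrt{N/g}\rceil$. There are $J$ sectors, each containing $d_0=4\cdot8^{N+Jg}$ assets. In each period, one sector is chosen uniformly at random to be active, and all other assets return zero. The decision set is the product over sectors of $\{\delta\ge0:\sum_i\delta_i\le1\}$. Thus $L$ is the average of $J$ separate sector losses.

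A prior is specified by a *shortlist* $S_j$ of $8^{m_j}$ assets in each sector $j$, where $m_j=(j-1)g$. Sectors are independent. With probability $1/2$, sector $j$ has no star, written $\theta_j=0$. Otherwise it has one star, uniform in $S_j$. The likelihood does not depend on the shortlists.

**The routine.** Let $s_j$ be the number of periods up to time $n$ in which sector $j$ was active. Define
$$
W=\{j:m_j<s_j\le m_j+g\}.
$$
The routine returns $\tilde\pi_n^{\delta,T}$ conditioned on $\theta_j=0$ for all $j\in W$.

The counts $s_j$ have the same binomial law, and the $J$ windows partition $\{1,\ldots,Jg\}$. Therefore
$$
\mathbb E|W|=\mathbb P\big(1\le\mathrm{Bin}(n,1/J)\le Jg\big)\le1.
$$
For $J\le n\le N$, Markov's inequality also gives
$$
\mathbb E|W|\ge1-e^{-1}-\frac N{J^2g}\ge\frac13. \tag{9}
$$

**The gap.** The posterior factorizes over sectors, and removing stars increases the tilt. The routine's divergence is thus
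$$
-\log\tilde\pi_n^{\delta,T}(\theta_W=0)\le-\log\pi_n(\theta_W=0)=\sum_{j\in W}\log(1+8^{s_j-m_j}Z_j),
$$
where $Z_j$ counts the unbeaten assets in $S_j$. Given the activity sequence, $Z_j$ has mean at most $1+8^{m_j-s_j}$. By Jensen's inequality, the gap is at most $\mathbb E|W|\log(2+8^g)\le3g\le G$.

**An investor who knows the prior.** In a sector $j\in W$, she can put weight one on the unbeaten shortlisted asset if there is exactly one, and hold nothing otherwise. The probability that some ordinary shortlisted asset is unbeaten is at most $8^{m_j-s_j}\le1/8$. Given the activity sequence, her expected sector loss is at most
$$
1-\frac7{16}(1-e^{-1})+\frac1{16}(e-1)<\frac56.
$$

**A black-box rule.** Draw the shortlists independently and uniformly. The routine's approximations depend only on the query, the data and $(S_l)_{l\notin W}$. The same is true of its evidence lower bounds, which equal
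$$
\log\sum_{\theta:\,\theta_W=0}\pi_0(\theta)P_\theta^{\otimes n}(H_n)e^{TK(\delta,\theta)}.
$$
For $j\in W$, conditionally on the data and these shortlists, $\theta_j$ therefore has the posterior obtained by spreading the star's prior uniformly over all $d_0$ assets. Each asset is the star with probability at most $8^N/d_0\le1/4$. Its conditional mean return, when active, is at most $-1+2(1/4+1/8)<0$. The rule's expected loss in sector $j$ is consequently at least $1$.

Replace the rule's allocation in the sectors of $W$ by the informed allocation above. For each prior, this is an admissible decision, with risk at least $V_n$. Averaged over shortlists, the rule thus has regret at least $\mathbb E|W|/(6J)$.

Now $J\le N/2$, $J\le3\sqrt{N/g}$ and $g\ge G/6$. By (9), some choice of shortlists satisfies
$$
\frac1N\sum_{n=1}^Nr_n\ge\frac1{36J}\ge\frac1{108}\sqrt{\frac gN}\ge\frac1{300}\sqrt{\frac GN}.
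$$

For the claim at one prescribed $n$, use a single sector with $g=1$, $m_1=n-1$ and $d_0=4\cdot8^n$. Then $W=\{1\}$ at time $n$, and the same argument gives gap at most $3$ and $r_n\ge1/6$. ∎
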